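\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{$N$-Player Games for Partially Reversible Investment:\\ Exact Equilibria, and Uniform-in-Time Convergence under Subcritical Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao and Guo showed that their mean-field game (MFG) of partially reversible investment gives an $\epsilon$-Nash equilibrium (NE) of the $N$-player game, with $\epsilon=O(1/\sqrt N)$, when a price-impact constant $K$ is less than one. We show that in their game, with long-run production read as a weak limit, the MFG solution is an exact NE for all $N$ and $K$, and the only one if $K<1$. We then let the price depend on current production, with a floor at zero. In this game open-loop NEs exist in the weak sense. If $K<1$, every NE is within $O(1/\sqrt N)$ of the stationary MFG solution, in every $L^q$ on unit time intervals and uniformly in time, up to an exponentially decaying initial term. For the stationary initial law this rate is optimal, and the MFG solution is an $\epsilon$-NE with $\epsilon$ of exact order $1/N$. For every $K>1$ there are parameters for which the uniform $1/\sqrt N$ rate fails.
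\end{abstract}

\section{Introduction}

The partially reversible investment problem \cite{AE,GP} is one of the few singular control problems with an explicit solution. A company buys capacity at one price and sells it at a lower one, and it is optimal to keep production between two thresholds. With many competing companies the problem is much harder, and mean-field games (MFGs) \cite{HMC,LL} are the usual substitute.

Cao and Guo \cite{CG} solve a stationary MFG of this kind. Their price update is $\rho\mapsto a_0-K\rho$, and they assume $K<1$. Their main theorem says that the MFG solution is an $\epsilon$-Nash equilibrium ($\epsilon$-NE), with $\epsilon=O(1/\sqrt N)$, of an $N$-player game whose price depends on long-run production. Approximate equilibria for other games with singular controls are constructed in \cite{CDGL,CF,CDF,CGL}.

Such results do not say whether the actual equilibria of the $N$-player game are close to the MFG solution. This question is raised in the conclusions of \cite{CG,CGL}. An explicit equilibrium of the fuel follower game is compared with its MFG in \cite{GX}. For regular controls there are general quantitative answers \cite{CDLR,JT}. Recent long-time results assume displacement monotonicity: see \cite{Re} for linear-quadratic games, \cite{CZ} for turnpike estimates, and \cite{TZ} for ergodic games. They do not cover the present model, where the cost of control is piecewise linear and the controls are singular.

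\paragraph{Our work.}
We keep the dynamics, revenue and costs of \cite{CG}, and all equilibria are open-loop. In the game of \cite{CG}, with long-run production read as a weak limit, we show that $\epsilon=0$ for all $N$ and $K$. The equilibrium is unique for all $N$ if and only if $K<1$ (Theorem \ref{thm:exact}).

That game has no price fluctuations in equilibrium when $K<1$. Most of the paper therefore treats the \emph{spot-price game}, where the price is set by current production and is floored at zero. Companies can then react to each other's shocks. We prove the following.
\begin{itemize}
\item For the stationary initial law and any $K$, the MFG solution is an $\epsilon$-NE with $\epsilon$ of exact order $1/N$ (Theorem \ref{thm:gap}).
\item An exact NE exists for all $N$ and $K$, on a filtration possibly larger than that of the noise (Theorem \ref{thm:exist}).
\item If $K<1$, \emph{every} NE is within $O(1/\sqrt N)$ of the MFG solution, in every $L^q$ on unit time intervals and \emph{uniformly in time}, up to an exponentially decaying initial term. For the stationary initial law that term vanishes and the rate is optimal. This is the main result (Theorem \ref{thm:main}).
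\item For every $K>1$ there are parameters for which this uniform rate fails along every sequence of NEs (Theorem \ref{thm:sharp}).
\end{itemize}
Thus the bound $K<1$, used in \cite{CG} to make a fixed-point iteration converge, also governs the dynamics of the finite game, and the constant $1$ cannot be increased.

\paragraph{Method and related ideas.}
The key estimate is Proposition \ref{prop:stab}. It bounds the $q$-th moment of a company's response by that of the price fluctuation, locally in time and with a constant independent of $q$. For large $q$ the condition $K<1$ then gives a contraction, with no monotonicity assumption.

Several ingredients adapt known ideas. Marginal-value conditions for singular controls appear in \cite{BR,St}, and decomposition by levels in \cite{GT}. The passage from level sets to moments is the one in Doob's inequality. The existence proof follows the discretization and weak-limit scheme of \cite{CDL}; weak NEs for submodular singular games are studied in \cite{DF}. Gaps of order $1/N$ are known for regular controls \cite{HY,KLY}. An MFG with an inaction band is linearized in \cite{ALS}, and cycles caused by strong interaction among firms with lumpy adjustment appear in \cite{Ar}.

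\paragraph{Outline of the paper.}
Section \ref{sec:form} recalls the MFG and defines the two $N$-player games. Section \ref{sec:br} studies one company facing a random price. Section \ref{sec:approx} treats approximation by the MFG solution, and Section \ref{sec:conv} treats convergence of exact equilibria.

\section{Problem formulation}\label{sec:form}

\subsection{Preliminary: the control problem and the MFG}

Fix $\delta,\gamma,c,p,a_0,a_1>0$, $\alpha,\lambda\in(0,1)$ and $r>2\delta+\gamma^2$. Put $\beta=1-\alpha$ and $R=r-\delta$. Unless stated otherwise, $C$ denotes a positive constant depending only on these parameters. Time integrals without limits are over $[0,\infty)$.

The production level of a company follows
\[dx_t=x_t(\delta\,dt+\gamma\,dW_t)+d\xi^+_t-d\xi^-_t,\qquad x_{0-}\sim\mu_0.\]
Here $W$ is a Brownian motion for a filtration $\mathbb F$ satisfying the usual conditions, and $\mu_0$ is a law on $(0,\infty)$ with finite second moment. The admissible set $\mathcal U$ consists of pairs $\xi=(\xi^+,\xi^-)$ of adapted nondecreasing c\`adl\`ag processes with
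\[\xi^\pm_{0-}=0,\qquad x\ge0,\qquad \E\int e^{-rt}d\xi_t^+<\infty,\qquad \E\int e^{-rt}x_t^2\,dt<\infty.\]
A \emph{price} is a progressive process $P\le a_0$ with $\E\int e^{-rt}P_t^2dt<\infty$. A \emph{best response} to $P$ maximizes over $\mathcal U$ the payoff
\[J(\xi;P)=\E\int e^{-rt}\big[cP_tx_t^\alpha\,dt-p\,d\xi_t^++p(1-\lambda)\,d\xi_t^-\big].\]

Let $Z_t=e^{(\delta-\gamma^2/2)t+\gamma W_t}$ and $U^\pm_t=\int_{[0,t]}Z_u^{-1}d\xi^\pm_u$. Then $x=Z(x_{0-}+U^+-U^-)$. Since $e^{-\delta t}Z_t$ is a martingale,
\[\E\int e^{-rt}d\xi_t^\pm=R\,\E\int e^{-rt}Z_tU_t^\pm dt.\]
This is finite for both signs, because $U^-\le x_{0-}+U^+$. Hence
\begin{equation}\label{eq:rep}
J(\xi;P)=p\,\E x_{0-}+\E\int e^{-rt}\big[cP_tx_t^\alpha-pRx_t-p\lambda RZ_tU^-_t\big]dt.
\end{equation}

We use the following result of \cite{GP} and \cite[Section 3.1]{CG}. For a constant price $\rho>0$ it is optimal to reflect $x$ at two thresholds $0<x_b<x_s$, both proportional to $\rho^{1/\beta}$. The derivative $Q\in C^2[x_b,x_s]$ of the value function satisfies
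\begin{gather}
\tfrac12\gamma^2x^2Q''+(\delta+\gamma^2)xQ'-RQ+\alpha c\rho x^{\alpha-1}=0,\qquad Q'(x_b)=Q'(x_s)=0,\label{eq:ode}\\
Q(x_b)=p,\qquad Q(x_s)=p(1-\lambda).\label{eq:bc}
\end{gather}
The maximum principle, applied to \eqref{eq:ode} and to its derivative, shows that any solution of \eqref{eq:ode} is positive and strictly decreasing.

The reflected process has invariant density proportional to $x^{2\delta/\gamma^2-2}$ on $[x_b,x_s]$. By scaling, the invariant mean of $a_1x^\beta$ is $K\rho$, where $K>0$ does not depend on $\rho$. With inverse demand $a_0-a_1x^\beta$, the MFG price solves $\rho=a_0-K\rho$, so
\[\rho^*=\frac{a_0}{1+K}.\]
From now on $x_b,x_s,Q$ correspond to $\rho^*$. Write $\bar\xi$ for the reflection policy, $\bar x$ for its state started from $x_{0-}$, and $\mu^*$ for the invariant law. Set
\[y_t=\bar x_t^{\,\beta},\qquad \bar y=\int x^\beta\mu^*(dx),\qquad \Delta_0=\|\mu_0-\mu^*\|_{TV},\qquad\text{so that } K=\frac{a_1\bar y}{\rho^*}.\]

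The process $\bar x$ is a nondegenerate reflected diffusion on a compact interval. It therefore has the following standard properties, for some $\omega\in(0,r]$.
\begin{enumerate}
\item[(R1)] From any starting point, it misses a given endpoint during $[0,1)$ with probability at most $e^{-\omega}$.
\item[(R2)] $|\E y_t-\bar y|\le C\Delta_0e^{-\omega t}$.
\item[(R3)] It is reversible under $\mu^*$. In particular $g(t):=\mathrm{Cov}_{\mu^*}(y_0,y_t)$ is the Laplace transform of a nonzero finite positive measure on $[0,\infty)$.
\end{enumerate}

\subsection{Formulation of $N$-player games}

Let $N\ge2$. A \emph{set-up} is a filtered space satisfying the usual conditions, with a standard $\mathbb F$-Brownian motion $\mathbf W=(W^1,\dots,W^N)$ and $\F_0$-measurable i.i.d.\ initial levels $x^i_{0-}\sim\mu_0$. The filtration may be the one generated by these data, or a larger one. Company $i$ is driven by $W^i$ and may use all of $\mathbb F$. The \emph{MFG profile} is $(\bar\xi^1,\dots,\bar\xi^N)$.

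In \cite{CG}, company $i$ receives the price $a_0-\frac{a_1}{N-1}\sum_{j\ne i}(x^j_\infty)^\beta$. A reflected diffusion has no almost sure limit, so $x^j_\infty$ needs an interpretation. We replace it by $x^j_T$ in the payoff and let $T\to\infty$. Precisely, the \emph{long-run game} is defined on profiles for which each $(x_T^j)^\beta$ has a weak limit $Y^j$ in $L^2$. The limiting payoff is then $J(\xi^i;P^i)$ with
\begin{equation}\tag{Long-run}\label{LR}
P^i_t=a_0-\frac{a_1}{N-1}\sum_{j\ne i}\E[Y^j\mid\F_t].
\end{equation}
In the \emph{spot-price game} the payoff is $J(\xi^i;P^i)$ with
\begin{equation}\tag{Spot}\label{SP}
P^i_t=\Big(a_0-\frac{a_1}{N-1}\sum_{j\ne i}(x^j_t)^\beta\Big)^+.
\end{equation}

\begin{defn}[NE and $\epsilon$-NE]
In either game, a profile is an $\epsilon$-NE if $J(\xi^i;P^i)\ge J(\xi;P^i)-\epsilon$ for every $i$ and every admissible control $\xi$ of company $i$. It is an NE if this holds with $\epsilon=0$.
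\end{defn}

For a process $f$, $q\ge1$ and $n=0,1,\dots$, write
\[\|f\|_{q,n}^q=\E\int_n^{n+1}|f_t|^qdt,\qquad \|f\|^2=\E\int e^{-rt}f_t^2\,dt.\]
Let $S^i=\frac1{N-1}\sum_{j\ne i}y^j$. Hoeffding's inequality and (R2) give
\begin{equation}\label{eq:lln}
\big(\E|S^i_t-\bar y|^q\big)^{1/q}\le C\big(\sqrt{q/N}+\Delta_0e^{-\omega t}\big).
\end{equation}

\section{Best response to a random price}\label{sec:br}

This section concerns one company, so we drop its index. Put
\[v_t=(x_t/\bar x_t)^\beta,\qquad \pi_t=P_t/\rho^*,\qquad Q_t=Q(\bar x_t),\qquad m_t=\alpha c\rho^*\bar x_t^{\,\alpha-1}.\]

\subsection{Comparison with the reflection policy}

Define the loss from trading away from the thresholds by
\[D(\xi)=\E\int e^{-rt}\big[(p-Q_t)\,d\xi^+_t+(Q_t-p(1-\lambda))\,d\xi^-_t\big]\ge0.\]
It vanishes if $\xi$ buys only when $\bar x=x_b$ and sells only when $\bar x=x_s$. In particular $D(\bar\xi)=0$.

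\begin{lem}\label{lem:dec}
For every price $P$ and every $\xi\in\mathcal U$,
\[J(\xi;P)=\E[Q_0x_{0-}]+\E\int e^{-rt}(cP_tx_t^\alpha-m_tx_t)\,dt-D(\xi).\]
\end{lem}
\begin{proof}
By It\^o's formula and \eqref{eq:ode}, $e^{-rt}Z_tQ_t+\int_0^te^{-ru}Z_um_udu$ is a martingale. Also $\E e^{-rt}Z_t\to0$. So $e^{-rt}Z_tQ_t$ is the optional projection of $\int_t^\infty e^{-ru}Z_um_udu$. Integrating against $dU^\pm$ and using Fubini's theorem gives
\[\E\int e^{-rt}m_tx_t\,dt=\E[Q_0x_{0-}]+\E\int e^{-rt}Q_t\,(d\xi_t^+-d\xi_t^-).\]
Substitute this into the definition of $J$.
\end{proof}

The next lemma is a first-order condition on each level set of $v$. It can be restarted when $\bar x$ touches the appropriate threshold, whatever the value of $x$ at that time.

\begin{lem}\label{lem:level}
Let $\xi$ be a best response to $P$, and let $\tau$ be a stopping time.
\begin{enumerate}
\item[(a)] Let $k>1$. Suppose that $\tau\equiv0$, or that $\{\tau<\infty\}\subset\{v_\tau\le k\}\cup\{\bar x_\tau=x_s\}$. Then
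\[\E\int_\tau^\infty e^{-rt}m_tx_t\,(\pi_t^+-k)\one_{\{v_t>k\}}dt\ge0.\]
\item[(b)] Let $0<k<1$ and $P\ge0$. Suppose that $\tau\equiv0$, or that $\{\tau<\infty\}\subset\{v_\tau\ge k\}\cup\{\bar x_\tau=x_b\}$. Then
\[\E\int_\tau^\infty e^{-rt}m_t\bar x_t\,(k-\pi_t)\one_{\{v_t<k\}}dt\ge0.\]
\item[(c)] For a constant $k\ge1$, $\pi\le k$ implies $v\le k$. For a constant $k\in[0,1]$, $\pi\ge k$ implies $v\ge k$. In particular, $v\le1+K$ always.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\eta\in(0,1)$. In cases (a) and (b) respectively, set
\[F(x,x')=\max\{(1-\eta)x,\ x\wedge k^{1/\beta}x'\},\qquad F(x,x')=\min\{x+\eta x',\ x\vee k^{1/\beta}x'\}.\]
Each $F$ is homogeneous of degree one and nondecreasing in both variables. It is $1$-Lipschitz in $x$ and $C_k$-Lipschitz in $x'$, and $F(x,x)=x$. Hence the increment of $F(x,\bar x)/Z=F(x/Z,\bar x/Z)$ over any interval lies between those of $-(U^-+C_k\bar U^-)$ and $U^++C_k\bar U^+$. So $F(x,\bar x)$ starts from $x_{0-}$ and is produced by a control whose two parts are dominated by $d\xi^\pm+C_k\,d\bar\xi^\pm$.

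If $\tau\equiv0$, let $\tilde\xi$ be that control. Otherwise let $\tilde\xi$ follow $\xi$ on $[0,\tau]$, make the additional trade $F(x_\tau,\bar x_\tau)-x_\tau$, and then follow that control. The additional trade is zero, a sale with $\bar x_\tau=x_s$, or a purchase with $\bar x_\tau=x_b$. In every case $\tilde\xi\in\mathcal U$ and $D(\tilde\xi)\le D(\xi)$. Optimality and Lemma \ref{lem:dec} give
\[\E\int_\tau^\infty e^{-rt}\big[cP(x^\alpha-\tilde x^\alpha)-m(x-\tilde x)\big]dt\ge0.\]

In case (a), $\tilde x=x$ off $\{v>k\}$, and $k^{1/\beta}\bar x\le\tilde x\le x$ on that set. The bracket is therefore at most $m(\pi^+/k-1)(x-\tilde x)$. Moreover, after $\tau$, $(x-\tilde x)/\eta\uparrow x\one_{\{v>k\}}$ as $\eta\downarrow0$.

In case (b), $\tilde x=x$ off $\{v<k\}$, and $x\le\tilde x\le k^{1/\beta}\bar x$ on that set. The bracket is at most $m(1-\pi/k)(\tilde x-x)$, and $(\tilde x-x)/\eta\uparrow\bar x\one_{\{v<k\}}$.

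Dominated convergence proves (a) and (b). For (c), apply them with $\tau\equiv0$ at levels strictly beyond $k$, and use the right-continuity of $v$. Finally, $\pi\le a_0/\rho^*=1+K$.
\end{proof}

For bounded $P$, neither proof uses the condition $\E\int e^{-rt}x_t^2dt<\infty$. Both lemmas remain true if it is dropped from $\mathcal U$.

\subsection{Sensitivity to the price}

\begin{prop}\label{prop:stab}
Let $\xi$ be a best response to a price $P\ge0$. For all $q\ge2$ and all $n$,
\[\|v-1\|_{q,n}^q\le C\sum_{l\ge0}e^{-\omega|n-l|}\,\|\pi-1\|_{q,l}^q,\]
where $C$ does not depend on $q$.
\end{prop}
\begin{proof}
Fix $h>0$, put $k=1+h$, and define
\[f_t=\frac qh\Big(\pi_t-1-\big(1-\tfrac1q\big)h\Big)^+,\qquad b_n=\E\int_n^\infty e^{-r(t-n)}f_t\,dt,\qquad A_n=\E\int_n^{n+1}\one_{\{v_t>k\}}dt.\]
Then $\pi-k\le\frac hq(f-1)$. On $\{v>k\}$, the weight $mx$ lies between two positive constants, by Lemma \ref{lem:level}(c). So for any $\tau\ge n$ allowed in Lemma \ref{lem:level}(a),
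\begin{equation}\label{eq:weak}
\E\int_\tau^\infty e^{-r(t-n)}\one_{\{v_t>k\}}dt\le Cb_n.
\end{equation}

Let $\tau_n$ be the first time in $[n,n+1)$ at which $v\le k$ or $\bar x=x_s$, with $\tau_n=\infty$ if there is none. By right-continuity $\tau_n$ is allowed. On $B_n=\{\tau_n=\infty\}\in\F_{n+1}$, we have $v>k$ and $\bar x\ne x_s$ throughout $[n,n+1)$.

Taking $\tau\equiv0$ in \eqref{eq:weak} gives $\PP(B_0)\le A_0\le Cb_0$. Taking $\tau=\tau_n$ gives
\[\E\Big[\one_{B_n^c}\int_{n+1}^{n+2}\one_{\{v_t>k\}}dt\Big]\le Cb_n.\]
The left side is at least $\PP(B_{n+1}\cap B_n^c)$. By (R1), $\PP(B_{n+1}\cap B_n)\le e^{-\omega}\PP(B_n)$. Therefore
\[A_{n+1}\le Cb_n+\PP(B_n),\qquad \PP(B_{n+1})\le Cb_n+e^{-\omega}\PP(B_n).\]
Iterating, and using $\omega\le r$,
\[A_n\le C\sum_{j\le n}e^{-\omega(n-j)}b_j\le C\sum_{l\ge0}e^{-\omega|n-l|}\,\E\int_l^{l+1}f_t\,dt.\]

Now integrate against $qh^{q-1}dh$. The left side becomes $\|(v-1)^+\|_{q,n}^q$. On the right,
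\[\int_0^\infty qh^{q-1}f_t\,dh=\Big(\frac q{q-1}\Big)^q\big((\pi_t-1)^+\big)^q\le4|\pi_t-1|^q.\]

For $(1-v)^+$, take $k=1-h$ with $h\in(0,1)$, and replace $\pi-1$ by $1-\pi$ in $f$. Use Lemma \ref{lem:level}(b), restarting when $v\ge k$ or $\bar x=x_b$. The weight $m\bar x$ lies between positive constants, so the same steps apply.
\end{proof}

\section{Approximation of $N$-player games}\label{sec:approx}

We first return to the game of \cite{CG}.

\begin{thm}\label{thm:exact}
Consider the game \eqref{LR} on any set-up.
\begin{enumerate}
\item[(i)] The MFG profile is an exact NE for all $N\ge2$ and $K>0$.
\item[(ii)] If $K<1$, it is the only NE.
\item[(iii)] If $K\ge1$ and $N=2$, there is another NE.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By the Markov property and (R2), $\E[y^j_T\mid\F_t]\to\bar y$ uniformly as $T\to\infty$, for each $t$. Since $y^j$ is bounded, $y^j_T\to\bar y$ weakly in $L^2$. Thus $P^i\equiv a_0-a_1\bar y=\rho^*$. By Lemma \ref{lem:dec}, $\bar\xi^i$ is a best response, since $\bar x_t$ maximizes $c\rho^*x^\alpha-m_tx$.

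(ii) Take an NE. Let $h_\pm$ be the essential supremum of $(v^i_t-1)^\pm$ over companies, times and outcomes. Then $h_+\le K$ and $(1-h_-)\bar y\le Y^j\le(1+h_+)\bar y$. Hence
\[0<1-Kh_+\le\pi^i\le1+Kh_-.\]
Lemma \ref{lem:level}(c) gives $h_+\le Kh_-$ and $h_-\le Kh_+$, so $x^i=\bar x^i$. By \eqref{eq:rep}, an optimal control does not buy and sell simultaneously. Thus $\xi^i=\bar\xi^i$.

(iii) Let company 1 use the reflection policy for the price $a_0$, and let company 2 sell everything at time $0$. Then $P^1=a_0$ and $P^2=(1-K)a_0\le0$. Company 1 is optimal as in (i). Since $x+ZU^-\ge Zx_{0-}$, \eqref{eq:rep} gives $J(\cdot\,;P^2)\le p(1-\lambda)\E x_{0-}$, which company 2 attains.
\end{proof}

Part (i) also holds if $(x^j_\infty)^\beta$ is read as a long-time average, or if $x^j_\infty$ is an independent sample from the limiting law. In both cases the conditional mean price is again $\rho^*$.

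With a spot price, a company can profit from observing its rivals. The next theorem measures by how much.

\begin{thm}\label{thm:gap}
In the game \eqref{SP}, let $\epsilon_N$ be the least $\epsilon$ for which the MFG profile is an $\epsilon$-NE. For all $K>0$ and $N\ge2$, $\epsilon_N\le C(N^{-1}+\Delta_0^2)$. If $\mu_0=\mu^*$, then
\[\frac1{CN}\le\epsilon_N\le\frac CN.\]
\end{thm}
\begin{proof}
Fix $i$ and drop it from the notation. The price is $\bar P=(\rho^*-a_1(S-\bar y))^+$. For $\pi=\bar P/\rho^*\in[0,1+K]$,
\[\sup_{x\ge0}(c\bar Px^\alpha-mx)-(c\bar P\bar x^\alpha-m\bar x)=c\rho^*\bar x^\alpha\big(\beta\pi^{1/\beta}-\pi+\alpha\big)\le C(\pi-1)^2.\]
By Lemma \ref{lem:dec}, for every $\xi\in\mathcal U$,
\begin{equation}\label{eq:quad}
J(\xi;\bar P)-J(\bar\xi;\bar P)\le C\|\bar P-\rho^*\|^2-D(\xi).
\end{equation}
The same computation applies to any nonnegative price. The upper bound now follows from \eqref{eq:lln}.

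Let $\mu_0=\mu^*$, and let $\tau$ be the first time $\bar x^i$ hits $x_b$. Define
\[\varphi(x)=\int e^{-rt}\,\E_{x_b}[\bar x_t^\alpha]\,(\bar y-\E_x y_t)\,dt,\qquad \Phi=\frac1{N-1}\sum_{j\ne i}\varphi(\bar x^j_\tau).\]
The function $\varphi$ is bounded and centered under $\mu^*$. Its variance is positive, because its covariance with $x^\beta$ is negative by (R3). The $\bar x^j_\tau$, $j\ne i$, are i.i.d.\ with law $\mu^*$ and independent of $\tau$. Hence
\[2\,\E\Phi^+=\E|\Phi|\ge\frac{(\E\Phi^2)^{3/2}}{(\E\Phi^4)^{1/2}}\ge\frac1{C\sqrt N}.\]

For $\kappa\in(0,1]$ let $\hat x_t=\bar x_t(1+\kappa\Phi^+\one_{\{t\ge\tau\}})^{1/\alpha}$. Its control has $D(\hat\xi)=0$. So for every price $P$, Lemma \ref{lem:dec} gives
\begin{equation}\label{eq:dev}
J(\hat\xi;P)-J(\bar\xi;P)\ge c\,\E\int_\tau^\infty e^{-rt}\bar x_t^\alpha\big[\kappa\Phi^+(P_t-\rho^*)-C\kappa^2(\Phi^+)^2\big]dt.
\end{equation}
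Take $P=\bar P$, and use $\bar P-\rho^*\ge a_1(\bar y-S)$ and the strong Markov property. The right side is at least $c(a_1\kappa-C\kappa^2)\,\E e^{-r\tau}\,\E(\Phi^+)^2$. For a small fixed $\kappa$, this is at least $1/(CN)$.
\end{proof}

\section{Convergence of the $N$-player game}\label{sec:conv}

This section concerns exact equilibria of the game \eqref{SP}.

\subsection{Existence of equilibria}

\begin{thm}\label{thm:exist}
For all $N\ge2$, $K>0$ and $\mu_0$, there is a set-up on which \eqref{SP} has an NE.
\end{thm}
\begin{proof}
\textbf{Step 1. Finite-dimensional games.} Start from any set-up, and use the grid $t_k=k2^{-n}\le n$. Let $\mathbf x^n_{0-}\le\mathbf x_{0-}$ be a nonnegative finite-valued rounding of the initial levels. Let $\mathbf W^n$ interpolate finite-valued roundings of the $\mathbf W_{t_k}$. Choose them so that $\mathbf x_{0-}^n\to\mathbf x_{0-}$, and $\mathbf W^n\to\mathbf W$ locally uniformly, almost surely.

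In the $n$-th game the companies start from $\mathbf x_{0-}^n$. Each keeps $x^i/Z^i$ constant between grid points and after time $n$. The value chosen at $t_k$ lies in $[0,n]$ and is a function of $(\mathbf x^n_{0-},\mathbf W^n|_{[0,t_k]})$. The processes $U^{i,\pm}$ are the positive and negative variations of $x^i/Z^i$.

The strategy sets are finite-dimensional cubes. By \eqref{eq:rep}, each payoff is continuous in the profile. It is concave in the company's own strategy, because $P^i\ge0$ and negative variation is convex. Kakutani's theorem gives an equilibrium $\mathbf U^n$, with payoffs $J^{i,n}$.

\textbf{Step 2. Passing to the limit.} Immediate liquidation is feasible, so $J^{i,n}\ge0$. By \eqref{eq:rep}, $\E\int e^{-rt}Z^i(U^{i,n,+}+U^{i,n,-})dt$ is then bounded in $n$. Hence the measures $d\mathbf U^n$ on $[0,\infty)$ are tight for the vague topology. By Skorokhod's theorem we may assume that, along a subsequence, copies of $(\mathbf x^n_{0-},\mathbf W^n,\mathbf W,\mathbf U^n)$ converge almost surely to some $(\mathbf x_{0-},\mathbf W,\mathbf W,\mathbf U)$. States and prices then converge for almost every $t$.

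The increments of $\mathbf W$ after $t$ are independent of
\[\mathbf H_t=(\mathbf x_{0-},\ \mathbf W|_{[0,t]},\ d\mathbf U|_{[0,t)}),\]
since this property passes to weak limits. So the usual augmentation of the filtration of $\mathbf H$ gives a set-up, and $\mathbf U$ is adapted to it.

Let $\mathcal U'$ be $\mathcal U$ without the square-integrability condition. The integrand in \eqref{eq:rep} is bounded above. By Fatou's lemma, the limiting controls $\xi^i$ lie in $\mathcal U'$ and $J(\xi^i;P^i)\ge\limsup_nJ^{i,n}$.

\textbf{Step 3. Deviations.} Call a deviation \emph{simple} if $\tilde x/Z^i$ changes only at finitely many dyadic times $t$, including $0$, where it takes a value that is a bounded continuous nonnegative function of $\mathbf H_t$. Evaluate the same functions at $(\mathbf x^n_{0-},\mathbf W^n,\mathbf U^n)$. For large $n$ this gives a feasible deviation in the $n$-th game, and its payoff converges by uniform integrability. Thus no simple deviation improves on $\xi^i$.

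Now take any $\tilde\xi\in\mathcal U'$. Sample $\tilde x/Z^i$ on a dyadic grid of mesh $h$ with a delay of one step, and freeze it after time $1/h$. The resulting step process is at most $x^i_{0-}+\tilde U^+$, and its negative variation is at most $\tilde U^-$. It converges almost everywhere to $\tilde x/Z^i$ as $h\to0$. By \eqref{eq:rep}, the lower limit of its payoff is at least $J(\tilde\xi;P^i)$.

Its value at a grid time $t$ is almost surely a measurable function of $\mathbf H_t$. That function can be approximated in $L^1(Z_t^i\,d\PP)$ by bounded continuous nonnegative ones, and \eqref{eq:rep} is continuous under this approximation. Hence $\xi^i$ is optimal in $\mathcal U'$. By Lemma \ref{lem:level}(c), $x^i$ is bounded, so $\xi^i\in\mathcal U$.
\end{proof}

\subsection{Uniform-in-time convergence}

\begin{thm}\label{thm:main}
Take any $N\ge2$, any set-up, and any NE of \eqref{SP}.
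\begin{enumerate}
\item[(i)] If $K<1$, then for all $i$, all $n\ge0$ and all $q\ge1$,
\[\|x^i-\bar x^i\|_{q,n}+\|P^i-\rho^*\|_{q,n}\le C\Big(\sqrt{\frac qN}+\Delta_0\,e^{-n/(Cq)}\Big).\]
\item[(ii)] If $\mu_0=\mu^*$, then for every $K>0$,
\[\max_i\,\sup_n\|x^i-\bar x^i\|_{2,n}\ge\frac1{C\sqrt N}.\]
\end{enumerate}
The constant $C$ does not depend on $N,n,q,\mu_0$, the set-up or the equilibrium.
\end{thm}
\begin{proof}
Since $0\le v^i\le1+K$, the quantities $|x^i-\bar x^i|$, $|(x^i)^\alpha-(\bar x^i)^\alpha|$ and $|v^i-1|$ are comparable up to constants.

(i) Let
\[M^i=\frac{\sum_{j\ne i}y^j|v^j-1|}{\sum_{j\ne i}y^j}\le1.\]
We have $(x^j)^\beta=y^jv^j$ and $\rho^*=a_0-a_1\bar y>0$. Therefore
\[|\pi^i-1|\le\frac{a_1}{\rho^*}\big(S^iM^i+|S^i-\bar y|\big)\le KM^i+C|S^i-\bar y|.\]
Apply convexity of $u\mapsto u^q$ with weights $\sqrt K$ and $1-\sqrt K$, and then Jensen's inequality to $M^i$. This gives
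\begin{equation}\label{eq:price}
|\pi^i-1|^q\le K^{q/2}\Big(\frac{x_s}{x_b}\Big)^\beta\frac1{N-1}\sum_{j\ne i}|v^j-1|^q+C^q|S^i-\bar y|^q.
\end{equation}

For $q\ge2$ put
\[w_n=(q/N)^{q/2}+\Delta_0^qe^{-\omega n/2},\qquad \Theta=\max_i\,\sup_n\frac{\|v^i-1\|_{q,n}^q}{w_n}.\]
The number $\Theta$ is finite because the $v^i$ are bounded. By \eqref{eq:lln}, $\|S^i-\bar y\|_{q,n}^q\le C^qw_n$. Also $w_l\le e^{\omega|n-l|/2}w_n$. Proposition \ref{prop:stab} and \eqref{eq:price} now give
\[\Theta\le C_1K^{q/2}\,\Theta+C^q,\]
with $C_1$ independent of $q$. Choose $q_0\ge2$ with $C_1K^{q_0/2}\le\frac12$. For $q\ge q_0$ we obtain $\Theta\le2C^q$. This proves the bound for $x^i$, and \eqref{eq:price} proves it for $P^i$. For $q<q_0$, use $\|\cdot\|_{q,n}\le\|\cdot\|_{q_0,n}$.

(ii) Let $d=\max_j\|v^j-1\|$. Take $\bar P$ and $\hat\xi$ for company $i$ from the proof of Theorem \ref{thm:gap}. We have $\|P^i-\bar P\|\le Cd$ and $\E\Phi^2\le C/N$. So \eqref{eq:dev} gives
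\[J(\hat\xi;P^i)-J(\bar\xi^i;P^i)\ge\frac1{CN}-\frac{Cd}{\sqrt N}.\]
Since $\bar\xi^i$ is optimal for $\rho^*$,
\[J(\xi^i;P^i)-J(\bar\xi^i;P^i)\le c\,\E\int e^{-rt}(P^i-\rho^*)\big((x^i)^\alpha-(\bar x^i)^\alpha\big)dt\le Cd\Big(d+\frac1{\sqrt N}\Big).\]
Optimality of $\xi^i$ yields $1/N\le Cd(d+N^{-1/2})$, so $d\ge1/(C\sqrt N)$. Finally, $\|f\|\le C\sup_n\|f\|_{2,n}$.
\end{proof}

\subsection{Impact of $K$}

Fluctuations can grow when $K>1$. Suppose that most companies are small, while most output comes from a few that took a long time to grow. Supply then responds to the price with a delay, and a strong delayed response overshoots.

\begin{thm}\label{thm:sharp}
For every $K>1$ there are model parameters with this value of $K$ and $\alpha=\frac12$, and a number $\theta>0$, with the following property. If $\mu_0=\mu^*$ and any NE of \eqref{SP} is chosen for each $N$, then
\[\lim_{N\to\infty}\sqrt N\,\max_i\,\sup_n\ e^{-\theta n}\|x^i-\bar x^i\|_{2,n}=\infty.\]
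In particular, the bound of Theorem \ref{thm:main}(i) fails.
\end{thm}
\begin{proof}
\textbf{Step 1. Parameters.} Choose $\nu\in(\frac12,1)$ with $K(2\nu-1)>1$. Set
\[\alpha=\tfrac12,\quad\gamma^2=8,\quad\delta=4-2\nu,\quad c=\rho^*=1,\quad x_b=1,\quad x_s=e^{2L}.\]
The numbers $L$ and $r$ will be large. Given them, solve the Neumann problem \eqref{eq:ode} and define $p>0$ and $\lambda\in(0,1)$ by \eqref{eq:bc}. Put $a_1=K/\bar y$ and $a_0=1+K$. Lemma \ref{lem:dec} uses only \eqref{eq:ode} and \eqref{eq:bc}, and it shows that reflection at $x_b,x_s$ gives the unique optimal production at price $1$. So these are the MFG thresholds.

The process $X=\log y$ is a stationary reflected Brownian motion on $[0,L]$ with generator $\mathcal A=\partial^2-\nu\partial$. Its law, and hence $\bar y$, $a_1$ and $g$, do not depend on $r$.

\textbf{Step 2. An unstable mode.} Let $\zeta$ be the hitting time of $\{0,L\}$. For $\iota\in\{0,L\}$ and $\Re z>0$, define
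\[u_\iota(x)=\E_x[e^{-z\zeta};X_\zeta=\iota],\qquad I_\iota(z)=\frac1{\bar y}\E[y_0e^{-z\zeta};X_\zeta=\iota]=\int_0^Lu_\iota(x)\,\mathfrak m(x)\,dx.\]
Here $\mathfrak m$ is the probability density proportional to $e^{(1-\nu)x}$. With $k_z=\sqrt{z+\nu^2/4}$,
\[u_0(x)=e^{\nu x/2}\frac{\sinh k_z(L-x)}{\sinh k_zL},\qquad u_L(x)=e^{-\nu(L-x)/2}\frac{\sinh k_zx}{\sinh k_zL}.\]

Take $z=w/L$ and let $L\to\infty$. For fixed $s>0$,
\[u_L(L-s)\to e^{-\nu s},\qquad u_0(L-s)\to(1-e^{-\nu s})e^{-w/\nu},\qquad \mathfrak m(L-s)\to(1-\nu)e^{-(1-\nu)s}.\]
Hence
\[1+K(I_0+I_L)(w/L)\longrightarrow1+K(1-\nu)+K\nu e^{-w/\nu}.\]
The convergence is bounded, and thus locally uniform, on $\Re w>0$. The limit has a zero there because $K\nu>1+K(1-\nu)$. By Hurwitz's theorem we can fix $L$ so that $1+K(I_0+I_L)$ has a zero $z_\infty$ with $\Re z_\infty>0$.

The formulas for $u_\iota$ also give $\sqrt r\,I_\iota(r-z)\to\mathfrak m(\iota)$ as $r\to\infty$, uniformly for bounded $z$. So
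\[\Lambda_r(z):=\sum_\iota\frac{I_\iota(z)\,I_\iota(r-z)}{I_\iota(r)}\longrightarrow I_0(z)+I_L(z)\]
locally uniformly. By Hurwitz's theorem again, $1+K\Lambda_r$ has zeros $z_r\to z_\infty$.

By (R3), $\hat g(z)=\int e^{-zt}g(t)dt$ has positive real part when $\Re z>0$. Let $c_0=\E|\mathcal N|/\sqrt{g(0)}$, where $\mathcal N$ is standard normal. Fix $r>2\delta+\gamma^2$ so large that $z=z_r$ satisfies
\begin{equation}\label{eq:r}
0<\Re z\le\frac r8,\qquad\sum_\iota\frac{I_\iota(r/8)}{I_\iota(r)}\le6,\qquad c_0|\hat g(z)|>\frac{6K\sqrt{2g(0)}}r.
\end{equation}
This is possible since the middle sum tends to $2\sqrt8<6$. Set $\theta=\Re z/3$.

\textbf{Step 3. Limiting fluctuations.} Suppose the conclusion fails. Then along a subsequence, $\|x^i-\bar x^i\|_{2,n}=O(e^{\theta n}/\sqrt N)$ uniformly in $i$ and $n$. From now on, implied constants may depend on this bound and on the test processes below, but not on $N$ or $i$. Put
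\[h^i=\frac{(v^i)^2-1}2,\qquad P=\Big(a_0-\frac{a_1}N\sum_jy^jv^j\Big)^+,\qquad S=\frac1N\sum_jy^j,\qquad\Xi=\operatorname{sign}(S_0-\bar y).\]
The $v^i$ are bounded, so $v^i-1=h^i+O((h^i)^2)$ and $P^i-P=O(1/N)$. Moreover
\begin{equation}\label{eq:small}
\E\int e^{-3\theta t}\big[(h_t^i)^2+(P_t^i-1)^2\big]dt=O(1/N).
\end{equation}
By optimality and \eqref{eq:quad} for the price $P^i$, we also have $D(\xi^i)=O(1/N)$.

A \emph{test process} is a complex measurable functional $\psi_t=\psi(t,X)$ with $\psi_t=O(e^{-3\theta t})$. Write $\psi^i=\psi(\cdot,X^i)$. By \eqref{eq:small}, the functionals
\[\psi\mapsto\frac1{\sqrt N}\sum_i\E\Big[\Xi\int\psi^i_th^i_t\,dt\Big]\]
are uniformly bounded on $L^2(e^{3\theta t}dt\otimes\mathrm{Law}(X))$. The functions $t\mapsto\sqrt N\,\E[\Xi(P_t-1)]$ are bounded in $L^2(e^{-3\theta t}dt)$. Along a further subsequence they converge weakly, to $\HH$ and $\Pi$ respectively. Since the $\psi^i$ are i.i.d., the Cauchy--Schwarz inequality gives
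\begin{equation}\label{eq:Pi}
\frac1{\sqrt N}\sum_i\E\Big[\Xi\int\psi_t^i(P_t^i-1)\,dt\Big]\longrightarrow\int\Pi(t)\,\E\psi_t\,dt.
\end{equation}
Both $\HH$ and this limit are continuous under almost everywhere convergence of test processes with a common bound $O(e^{-3\theta t})$. All approximations in Steps 4 and 5 are of this kind.

We next bound $\Pi$. Adding the optimality inequalities of $\xi^i$ for $P^i$ and of $\bar\xi^i$ for $1$ gives $\E\int e^{-rt}(P^i-1)y^i(v^i-1)dt\ge0$. With $B=\frac1N\sum_iy^i(v^i-1)$, it follows that $\E\int e^{-rt}(P-1)B\,dt\ge-O(N^{-3/2})$. Also
\begin{equation}\label{eq:clear}
P-1=\max\{-1,\ -a_1(B+S-\bar y)\},
\end{equation}
so $(P-1)^2\le-a_1(P-1)(B+S-\bar y)$. Thus $\|P-1\|^2\le a_1\|P-1\|\,\|S-\bar y\|+O(N^{-3/2})$. Since $\|S-\bar y\|^2=g(0)/(rN)$,
\begin{equation}\label{eq:apriori}
\int e^{-rt}\Pi(t)^2dt\le\frac{a_1^2g(0)}r.
\end{equation}

\textbf{Step 4. Perturbations at the thresholds.} Let $\ell=\bar\xi^++\bar\xi^-$. Let $\phi_t=\int_0^t\dot\phi\,d\ell$, where $\phi$ and $\dot\phi$ are bounded real progressive functionals of $X$. We claim that
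\begin{equation}\label{eq:foc}
\HH(e^{-rt}y\phi)=\int e^{-rt}\,\Pi(t)\,\E[y_t\phi_t]\,dt.
\end{equation}

Fix a company $i$, and drop its index except on $P^i$. For a small fixed $\kappa$ of either sign, $\hat x=\bar x(1+\kappa\Xi\phi)$ is produced by
\[d\hat\xi^\pm=(1+\kappa\Xi\phi\pm\kappa\Xi\bar x\dot\phi)\,d\bar\xi^\pm\ge0.\]
So $D(\hat\xi)=0$, and we may assume $\hat v\ge\frac12$. For $\eta\in(0,1)$, the control $\tilde\xi=(1-\eta)\xi+\eta\hat\xi$ has $D(\tilde\xi)\le D(\xi)$. Here $cP^ix^\alpha-mx=y(P^iv-v^2/2)$, so Lemma \ref{lem:dec} gives
\[\E\int e^{-rt}y\,(\hat v^2-v^2)\Big(\frac{2P^i}{\tilde v+v}-1\Big)dt\le0.\]
If $\tilde v+v<1$, then $v<\frac12\le\hat v$. We may therefore replace the denominator by $(\tilde v+v)\vee1$, and then let $\eta\to0$. Now
\[\hat v^2-v^2=\kappa\Xi\phi-2h,\qquad\frac{P^i}{v\vee\frac12}-1=P^i-1-h+O\big(h^2+(P^i-1)^2\big).\]
Using \eqref{eq:small} and both signs of $\kappa$, we get $\E\int e^{-rt}\,\Xi\,y\phi\,(P^i-1-h)\,dt=O(1/N)$. With \eqref{eq:Pi}, this proves \eqref{eq:foc}. By linearity it holds for complex $\phi$.

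For $t>\zeta$, let $G_t$ be the last visit of $X$ to $\{0,L\}$ before $t$. For a bounded continuous $f$ on $[0,\infty)\times\{0,L\}$, apply \eqref{eq:foc} to
\[\phi_t=\int_0^tk\,e^{-k(\ell_t-\ell_u)}f(u,X_u)\,d\ell_u.\]
The measure $d\ell$ has no atoms, and its support is $\{u:X_u\in\{0,L\}\}$. So this process tends to $f(G_t,X_{G_t})\one_{\{t>\zeta\}}$ almost everywhere as $k\to\infty$. Next take $f(u,\iota)=e^{(r-z)(u\wedge T)}I_\iota(z)/I_\iota(r)$ and let $T\to\infty$. We conclude that \eqref{eq:foc} holds for
\[\phi^z_t=e^{(r-z)G_t}\,\frac{I_{X_{G_t}}(z)}{I_{X_{G_t}}(r)}\,\one_{\{t>\zeta\}}.\]

\textbf{Step 5. Excursions between the thresholds.} We claim that
\begin{equation}\label{eq:exc}
\HH(e^{-zt}y)=\HH(e^{-rt}y\phi^z).
\end{equation}
Let $O_k=[1/k,L-1/k]$. While $X^i\in O_k$, we have $dh^i=(d\xi^{i,+}-d\xi^{i,-})/(2\bar x^i)$, and $Q(\bar x^i)$ stays away from $p$ and $p(1-\lambda)$. So, with $h^i_{0-}=0$,
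\begin{equation}\label{eq:var}
\E\int_{[0,2k]}\one_{\{X^i_t\in O_k\}}|dh^i_t|\le C_kD(\xi^i)=O(1/N).
\end{equation}
Let $\zeta_k$ be the exit time from $O_k$. Then \eqref{eq:var} gives $\HH(e^{-zt}y\one_{\{t<\zeta_k\wedge k\}})=0$, and hence $\HH(e^{-zt}y\one_{\{t<\zeta\}})=0$.

The function $A_z(x)=\E_x\int_0^\zeta e^{-zt}y_t\,dt$ solves $(z-\mathcal A)A_z=e^x$ with zero boundary values. Green's formula against $u_\iota$ shows that $A_z'(\iota)/I_\iota(z)$, where defined, is a nonzero constant independent of $z$, and that $A_z'(\iota)=0$ if $I_\iota(z)=0$. Thus $A_z/A_r$ extends continuously to $[0,L]$, with boundary values $I_\iota(z)/I_\iota(r)$.

Fix $a\in(0,L/2)$ and set $\tau_1=\zeta$. Let $\sigma_j$ be the first visit to $\{a,L-a\}$ after $\tau_j$, and let $\tau_{j+1}$ be the next visit to $\{0,L\}$. Define
\[\psi^{(j)}_t=\one_{\{\sigma_j<t<\tau_{j+1}\}}\,y_t\,(e^{-zt}-e^{-rt}\chi_j),\qquad\chi_j=e^{(r-z)\sigma_j}\frac{A_z}{A_r}(X_{\sigma_j}).\]
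The factor $\chi_j$ is chosen so that $\E[\int\psi^{(j)}dt\mid\F_{\sigma_j}]=0$.

We show that $\HH(\psi^{(j)})=0$. For $k>1/a$, modify $\psi^{(j)}$ as follows. Restrict it to $\{\sigma_j\le k\}$, stop it at the earlier of $\sigma_j+k$ and the exit from $O_k$, and adjust $\chi_j$ to keep the conditional mean zero. By the strong Markov property, the adjusted factor is $e^{(r-z)\sigma_j}$ times a function of $(k,X_{\sigma_j})$, and it tends to $\chi_j$. For company $i$, the variable $\Xi h^i_{\sigma_j}$ is bounded and $\F_{\sigma_j}$-measurable. So $h^i_t$ may be replaced by $h^i_t-h^i_{\sigma_j}$ when paired with the modified process. By \eqref{eq:var}, this pairing is $O(1/N)$. Hence $\HH$ vanishes on the modified process, and we let $k\to\infty$.

The $\psi^{(j)}$ have disjoint supports and are $O(e^{-3\theta t})$ uniformly in $j$ and $a$. So $\HH(\sum_j\psi^{(j)})=0$. For almost every $t>\zeta$ and all small $a$, the time $t$ lies in an interval $(\sigma_j,\tau_{j+1})$ whose left end decreases to $G_t$ as $a\to0$. Thus $\sum_j\psi_t^{(j)}\to\one_{\{t>\zeta\}}y_t(e^{-zt}-e^{-rt}\phi^z_t)$. This proves \eqref{eq:exc}.

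\textbf{Step 6. Updating the price.} By time reversal, $e^{-rt}\E[y_t\phi^z_t]=\bar y\,e^{-zt}\Gamma(t)$, where
\[\Gamma(t)=\frac1{\bar y}\sum_\iota\frac{I_\iota(z)}{I_\iota(r)}\,\E\big[y_0e^{-(r-z)\zeta};\ X_\zeta=\iota,\ \zeta<t\big].\]
Since $|I_\iota(z)|\le1$, \eqref{eq:r} gives $|\Lambda_r(z)-\Gamma(t)|\le6e^{-3rt/4}$.

The floor in \eqref{eq:clear} is active only when $|P-1|=1$. Therefore
\[P-1=-\frac{a_1}N\sum_iy^ih^i-a_1(S-\bar y)+O\Big((P-1)^2+\frac1N\sum_i(h^i)^2\Big).\]
The central limit theorem for $(S_0,S_t)$ gives $\sqrt N\,\E[\Xi(S_t-\bar y)]\to c_0g(t)$, boundedly in $t$. Multiply the last display by $\sqrt N\,\Xi e^{-zt}$, integrate in $t$, and take expectations. The error vanishes by \eqref{eq:small}. Using \eqref{eq:exc}, and \eqref{eq:foc} for $\phi^z$, we obtain
\[\int e^{-zt}\,\Pi(t)\,\big(1+K\Gamma(t)\big)\,dt=-a_1c_0\,\hat g(z).\]
But $1+K\Lambda_r(z)=0$, so $|1+K\Gamma(t)|\le6Ke^{-3rt/4}$. By \eqref{eq:apriori} and the Cauchy--Schwarz inequality,
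\[a_1c_0|\hat g(z)|\le6K\Big(\frac{a_1^2g(0)}r\Big)^{1/2}\Big(\frac2r\Big)^{1/2}.\]
This contradicts \eqref{eq:r}.
\end{proof}

\section{Conclusion and remarks}

With a long-run price, the MFG solution of \cite{CG} is an exact NE. With a spot price and $K<1$, all open-loop NEs follow it at the rate $1/\sqrt N$, uniformly in time after an initial transient. No condition of the form $K<K_0$ with $K_0>1$ gives this conclusion for all parameters.

Some questions remain. Theorem \ref{thm:sharp} rules out the uniform rate for particular parameters. It does not rule out slower convergence, and it does not cover $K=1$. For the spot-price game we have not proved uniqueness, or existence in the filtration generated by the noise and the initial levels. Closed-loop equilibria, in which companies respond to deviations, are not considered here.

\end{document}
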